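# Reachability Analysis of Self Modifying Code: The Cost of Saturation, and a Faster Algorithm for Irreversible Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-modifying pushdown systems (SM-PDSs) were introduced by Touili and Ye to model programs that overwrite their own instructions. They are analysed by saturation, and we ask whether one can do better. The *pattern* of an SM-PDS records which rule can replace which. Let $\tau$ count the triples of versions of the code that can follow one another in this pattern. We prove, with no complexity assumption, that for every pattern there is a small system on which every negation-free Horn-clause procedure for reachability makes $\tau^{1-o(1)}$ inferences. The forward procedure of Touili and Ye is thus essentially optimal in this class. We then give an algebraic algorithm that computes the configurations reachable from a given one and gains a factor on each irreversible component of the pattern. For systems with $k$ modifying rules and one instruction per address, saturation needs $4^{k-o(k)}$ inferences in the worst case, already at size $2^{o(k)}$. Our algorithm handles every such system of size $n$ in time $3.61^k n^{O(1)}$.

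## I. Introduction

A program is self-modifying when it writes to the memory that holds its instructions. For example, one `mov` can turn a `push` into a `jmp`, and so open a path that a disassembler does not show. Malware uses this device to hide its payload.

Touili and Ye [1] model such programs by pushdown systems whose set of enabled rules, called the *phase*, changes during a run. They compute the reachable configurations by *saturation*: facts are derived from earlier facts until nothing new appears. In their experiments, this is much faster than translating the system to an ordinary pushdown system.

In this paper, we ask whether saturation is the best way to analyse these systems. A better choice of facts and inference rules might lower the cost, or an algorithm of another kind might be faster than every such choice.

The relevant quantity is the number $\tau$ of triples of phases that the replacements allow in succession. Such a triple occurs when a run from a first phase to a second is joined to a run from the second to a third. We consider reachability from one initial configuration and prove the following.

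* **No choice of inference rules is substantially better.** Time $\tau n^{O(1)}$ suffices for saturation. For every pattern of $k$ replacements, there is a system of size $k^{O(1)}\tau^{o(1)}$ on which every saturation procedure makes $\tau^{1-o(1)}$ inferences (Theorem 2). Here a saturation procedure is any set of Horn clauses that reads the initial phase without negation.
* **Irreversible modifications allow a faster algorithm.** The number $\tau$ is a product over the connected components of the pattern. We lower by $0.39$ each factor whose component contains a modification that cannot be undone (Theorem 3).

With one instruction per address, as in the systems extracted from binary code, the worst-case cost drops from $4^k$ to $3.61^k$. For reversible patterns we obtain no gain, and we show that an exponential gain would break the cubic bound for recursive Boolean programs.

**Outline.** Section II recalls SM-PDSs and defines patterns. Section III describes the patterns of binary programs. Section IV defines saturation procedures. Sections V and VI give the lower bound and the algorithm, and Section VII compares them.

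**Related Work.** Saturation for pushdown systems was developed in [3], [4], and extended to SM-PDSs in [1], [2]. The bound on the number of phases in [1] is exponential in the total number of rules. We know of no earlier lower bound on saturation for this model, and of no algorithm for it that is provably faster.

Balasubramanian, Chistikov and Majumdar [5] reduce clique detection to pushdown model checking and obtain conditional lower bounds. Like theirs, our hard systems use the stack to compare three groups of vertices. Balasubramanian and Majumdar [6] prove an unconditional, nearly quadratic bound for pushdown reachability on multitape Turing machines, against a cubic upper bound. Our bound concerns a restricted class of algorithms, but it is tight for every pattern.

Counting rule firings is a standard cost measure for static analyses [7]. To bound it, we adapt Razborov's approximation method [8], in the form used by Alon and Boppana [9] for cliques of fixed size. This method was related to cyclic circuits in [10]. Our version counts only the clauses that actually fire on a negative input.

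Valiant [11] introduced matrix multiplication into context-free parsing. Multiplying matrices indexed by $2^k$ phases costs $2^{\omega k}\ge 4^k$, where $\omega$ is the matrix multiplication exponent, so this alone gains nothing. Brand et al. [12] speed up dynamic programs through tensor rank, but their general bound gives $3^{2\omega k/3}>4^k$ for the product we need. We split this product into matrix products, as Koivisto and Röyskö [13] do for another sum over subsets. We analyse the splitting with Strassen's asymptotic spectrum [14], which Alman and Li [15] also use to bound asymptotic ranks.

## II. Self-modifying Pushdown Systems

### A. Definition

**Definition 1** ([1]). An SM-PDS $\mathcal P=(P,\Gamma,\Delta,\Delta_c)$ consists of finite sets of control points, stack symbols, ordinary rules $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$, and modifying rules $p\xrightarrow{(r_1,r_2)}p'$ with $r_1,r_2\in\Delta\cup\Delta_c$.

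A configuration is a pair $(\langle p,w\rangle,\theta)$, where $\theta\subseteq\Delta\cup\Delta_c$ is the phase. Only rules in $\theta$ can be applied. An ordinary rule moves from $p$ to $p'$ and replaces the top symbol $\gamma$ by $w$. A modifying rule also requires $r_1\in\theta$. It moves from $p$ to $p'$, leaves the stack alone, and changes the phase to $(\theta\setminus\{r_1\})\cup\{r_2\}$.

We put $k=|\Delta_c|$ and $n=|P|+|\Gamma|+|\Delta|+k$. As usual, we assume that $|w|\le2$ in every rule and that a symbol $\bot$ always stays at the bottom of the stack. Running times refer to a RAM, and $\log$ is in base 2.

A rule is *mutable* if it occurs as $r_1$ or $r_2$ in a modifying rule, and *static* otherwise. The static part of the phase never changes.

An *instance* consists of $\mathcal P$, two control points $p_0,p_f$, and a set $M_0$ of mutable rules. Given a set $D$ of static rules, we ask whether $p_f$ can be reached from
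$$c_D=(\langle p_0,\bot\rangle,\ M_0\cup D).$$
More generally, we want a $\mathcal P$-automaton for $post^*(c_D)$. This is a finite automaton, possibly with $\epsilon$-transitions, that accepts $w$ from the state $(p,\theta)$ exactly when $(\langle p,w\rangle,\theta)$ is reachable. States without transitions are omitted.

### B. From SM-PDSs to patterns

**Definition 2.** A *pattern* $H=(V,E,M_0)$ is a directed multigraph without isolated vertices, together with a set $M_0\subseteq V$. The pattern of an instance has the mutable rules as vertices and one edge $(r_1,r_2)$ for each modifying rule.

Thus $|E|=k$ and $|V|\le 2k$. Subsets of $V$ are called *markings*. A *move* along an edge $(u,v)$ takes a marking $M$ containing $u$ to $(M\setminus\{u\})\cup\{v\}$. We write $A\preceq B$ if zero or more moves lead from $A$ to $B$, and we put $X=\{M:M_0\preceq M\}$. Along a run from $c_D$, the mutable part of the phase changes only by moves.

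A *chain* is a triple $(A,B,C)\in X^3$ with $A\preceq B\preceq C$. Let $\tau=\tau(H)$ be the number of chains, and let $\pi$ be the number of pairs $A\preceq B$ in $X$. The pattern is *reversible* if $\preceq$ is symmetric on $X$, and *irreversible* otherwise.

The weakly connected components $H_i$ of $H$ move independently. Hence $(X,\preceq)$ is the product of their preorders, and $\tau=\prod_i\tau_i$, where $\tau_i=\tau(H_i)$.

**Example 1.** A single `mov` that replaces $u$ by $v$ gives one edge, with $u$ marked. This pattern is irreversible, and its chains are $uuu$, $uuv$, $uvv$ and $vvv$. With $k$ such instructions writing to distinct addresses, a marking tells which of them have been executed. There are then $2^k$ markings, $3^k$ pairs and $4^k$ chains.

## III. Modeling self-modifying code with patterns

In the translation of binary code in [1], a modifying rule replaces an instruction by another one at the same address. All the vertices of a component therefore belong to one address, and at most one of them is present initially.

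We call a pattern *exclusive* if each component contains at most one vertex of $M_0$. This is what we mean by one instruction per address.

**Proposition 1.** *Let $H_i$ be a component with $e$ edges of an exclusive pattern. Either $H_i$ is the single edge of Example 1, or $\tau_i\le10^{e/2}$. In particular, $\tau\le4^k$.*

**Proof.** If no vertex is marked, then $\tau_i=1$. Otherwise the reachable markings are singletons, and there are at most $e+1$ of them. If there are at most $e$, then $\tau_i\le e^3\le3^e$.

If there are $e+1$, the component is a tree directed away from the marked vertex. A chain is then determined by the multiset of its members, so $\tau_i\le\binom{e+3}{3}$. The case $e=1$ is Example 1. For $e=2$ the binomial equals 10, and each further edge at most doubles it. ∎

## IV. Representing saturation by Horn clauses

**Definition 3.** A *saturation procedure* for an instance is a finite set of propositional Horn clauses, each with one conclusion and at most two premises. Its atoms, called *facts*, include an input fact $[r]$ for each static rule $r$ and a separate fact *goal*. For every $D$, *goal* must be derivable from $\{[r]:r\in D\}$ exactly when $p_f$ is reachable from $c_D$.

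A clause *fires* on $D$ if all its premises are derivable. The *cost* on $D$ is the number of clauses that fire.

The other facts may have any meaning, and the clauses may depend arbitrarily on the instance. Longer clauses are split by means of auxiliary facts. The restriction is that $D$ is read without negation.

We recall the standard procedure based on summaries, since Section VI builds on it. Fix $D$. For $A\in X$, a *step* $(p,\gamma,A)\to(p',w,A')$ is a transition from $(\langle p,\gamma\rangle,A\cup D)$ to $(\langle p',w\rangle,A'\cup D)$. Whether a given rule $r$ performs a given step depends on $D$ at most through $[r]$.

The *summary* $[p,\gamma,q]_{A,C}$ states that some run leads from $(\langle p,\gamma\rangle,A\cup D)$ to $(\langle q,\epsilon\rangle,C\cup D)$ and has an empty stack only at its end. The true summaries are generated by the following rules.

* $\sigma_1$: A step $(p,\gamma,A)\to(q,\epsilon,A)$ gives $[p,\gamma,q]_{A,A}$.
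* $\sigma_2$: A step $(p,\gamma,A)\to(p',\gamma',A')$ and $[p',\gamma',q]_{A',C}$ give $[p,\gamma,q]_{A,C}$.
* $\sigma_3$: A step $(p,\gamma,A)\to(p',\gamma_1\gamma_2,A)$, together with $[p',\gamma_1,p'']_{A,B}$ and $[p'',\gamma_2,q]_{B,C}$, gives $[p,\gamma,q]_{A,C}$.

Soundness follows by concatenating runs. Completeness follows by induction on the length of a run: if its first step is a push, we cut it where the stack first returns to height one. There are $\pi n^{O(1)}$ instances of $\sigma_1$ and $\sigma_2$, and $n^{O(1)}$ instances of $\sigma_3$ for each chain.

**Theorem 1.** *Every instance has a saturation procedure with $\tau n^{O(1)}$ clauses. Given the true summaries, a $\mathcal P$-automaton for $post^*(c_D)$ can be built in time $\pi n^{O(1)}$.*

**Proof.** Form a graph on the triples $(p,\gamma,A)$ with $A\in X$. The edges leaving $(p,\gamma,A)$ are as follows.

* A step to $(p',\gamma',A')$ gives an $\epsilon$-edge to that triple.
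* A step to $(p',\gamma_1\gamma_2,A)$ gives an edge labelled $\gamma_2$ to $(p',\gamma_1,A)$. For each true summary $[p',\gamma_1,p'']_{A,B}$, it also gives an $\epsilon$-edge to $(p'',\gamma_2,B)$.

The configuration $(\langle p,\gamma w\rangle,A\cup D)$ is reachable iff some path from $(p_0,\bot,M_0)$ to $(p,\gamma,A)$ is labelled by the reverse of $w$. Indeed, a path yields a run edge by edge. For the converse, use induction on the run. A last step that is not a pop corresponds to an edge. If the last step is a pop, the part of the run starting at the matching push corresponds to a summary edge.

To obtain the automaton, reverse the edges, make $(p_0,\bot,M_0)$ final, and add the transitions $(p,A\cup D)\xrightarrow{\gamma}(p,\gamma,A)$. To obtain the procedure, take $\sigma_1$–$\sigma_3$, add clauses that propagate reachability along the edges, and derive *goal* from any reachable triple $(p_f,\gamma,A)$. ∎

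The forward rules $\beta_1$–$\beta_4$ of [1], started from $c_D$, also form a saturation procedure with $\tau n^{O(1)}$ clauses. To see this, name the phases by their markings, and give the marking $M_0$ to the states of the initial automaton. By induction, every transition leads from a state with some marking $B$ to a state with a marking $A\preceq B$. Each rule matches at most one $\epsilon$-transition followed by one letter, so the markings of a match form a chain.

## V. A lower bound for saturation

**Theorem 2.** *Let $H$ be any pattern with $k$ edges and $\tau\ge2$ chains, and let $t=\log\tau$. There is an instance with pattern $H$ and size $k^{O(1)}2^{O(t^{2/3})}$ for which every saturation procedure has cost at least*
$$\tau\cdot2^{-O(t^{2/3})}$$
*on some set $D$ such that $p_f$ is unreachable from $c_D$. The implied constants are absolute.*

Since the answer on $D$ is negative, stopping as soon as *goal* is derived does not help.

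Intuitively, the instance follows a chain and reads each of its three markings as a group of nodes of a graph. The edges of this graph are static rules, and the instance checks that the nodes form a clique. Distinct chains give distinct cliques, and one clause can account for only a few of them.

**Example 2.** For the $k$ independent instructions of Example 1, we have $t=2k$. The instance has size $2^{O(k^{2/3})}$ and forces $4^k\,2^{-O(k^{2/3})}$ firings.

### A. Proof of Theorem 2

We begin with a lemma on cliques. Let $N$ be a set of $\nu$ nodes, with $\nu\ge K\ge3$. A graph on $N$ is presented by one input fact $[xy]$ for each edge. For a colouring $\chi$ of $N$ with $K-1$ colours, let $G_\chi$ be the graph that joins all differently coloured nodes.

**Lemma 1.** *Let $\mathcal S$ be a family of $K$-subsets of $N$, and let $\Pi$ be a finite set of Horn clauses with at most two premises. Suppose that $\Pi$ derives goal from the clique on each $S\in\mathcal S$, and from no graph $G_\chi$. Then on some $G_\chi$ the number of clauses that fire is at least*
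$$|\mathcal S|\cdot2^{-O(K^2)}(\log\nu)^{-2K}.$$

**Proof.** Choose $\chi$ uniformly at random, and let $W$ be the expected number of firings. We bound $W$ from below, so we may assume $W\le\nu^K$. Put
$$\delta=e^{-K},\qquad \eta=\frac{\delta}{2K},\qquad L=\left\lceil\frac{5\nu^{2K}}{\delta}\right\rceil,\qquad m=\left\lceil\frac{\ln(L/\eta)}{\delta}\right\rceil .$$
Then $L(1-\delta)^m\le\eta$ and $2\le m\le2^{O(K)}\log\nu$.

Call a set of nodes *rainbow* if its colours are distinct. A set of fewer than $K$ nodes is rainbow with probability at least $(K-1)!/(K-1)^{K-1}\ge\delta$. This remains true after fixing distinct colours on some of its nodes.

*Labels.* We give labels to facts. A label is a set of fewer than $K$ nodes, and labels are generated as follows.

1. The fact $[xy]$ has the label $\{x,y\}$. The conclusion of a clause without premises has the label $\emptyset$.
2. If the two premises of a clause have labels $Y,Y'$ with $|Y\cup Y'|<K$, its conclusion has the label $Y\cup Y'$. A single premise is counted twice.
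3. If a fact has $m$ distinct labels whose pairwise intersections all equal $Y$, it has the label $Y$. Such labels form a *sunflower* with *core* $Y$.

List all the resulting pairs (fact, label) without repetition, so that each follows from earlier ones.

To an entry obtained by rule 3, attach the *bad event* that the core is rainbow but none of the $m$ labels is. These labels are disjoint outside the core. Once the colours of the core are fixed, they are therefore rainbow independently. So a bad event has probability at most $(1-\delta)^m$.

Consider the first $L$ entries, or the whole list if it is shorter. With probability at least $1-\eta$, none of their bad events occurs. In that case, induction along the list gives, for each of these entries $(f,Y)$,
$$Y\text{ is rainbow}\ \Longrightarrow\ f\text{ is derivable from }G_\chi.\tag{1}$$
In particular, each such $f$ is derivable with probability at least $\delta-\eta\ge\delta/2$.

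*The list is short.* A fact has at most $\nu^K$ labels. If the list had $L$ entries, they would involve at least $5\nu^K/\delta$ facts, and the expected number of derivable facts would exceed $2\nu^K$. But a derivable fact is an input or the conclusion of a clause that fires, so this expectation is at most $\nu^2+W\le2\nu^K$.

Hence, with probability at least $1-\eta$, (1) holds for the whole list. Since *goal* is never derivable from $G_\chi$, it has no label.

*There are few minimal labels.* The inclusion-minimal labels of a fact contain no sunflower of $m$ sets, since its core would be a smaller label. By the Erdős–Rado lemma [16], any family of more than $j!(m-1)^j$ sets of size $j$ contains such a sunflower. Summing over $j<K$, a fact has at most $(Km)^K$ minimal labels.

*There are many critical clauses.* Call a clause *critical* if its two premises have minimal labels $Y,Y'$ with $|Y\cup Y'|=K$.

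Fix $S\in\mathcal S$ and a derivation of *goal* from the clique on $S$. Each of its inputs has a label contained in $S$, while *goal* has none. So in some clause all premises have labels contained in $S$ and the conclusion does not. By rule 1, this clause has premises. Choose minimal labels $Y,Y'\subseteq S$ for them. By rule 2, $Y\cup Y'=S$.

One clause arises in this way from at most $(Km)^{2K}$ sets $S$. There are thus at least $|\mathcal S|/(Km)^{2K}$ critical clauses.

*Critical clauses often fire.* Let $Y,Y'$ witness that a clause is critical. Each has fewer than $K$ nodes, so we can choose $x\in Y\setminus Y'$ and $y\in Y'\setminus Y$. With probability at least $\delta/K$, the set $(Y\cup Y')\setminus\{y\}$ is rainbow and $\chi(y)=\chi(x)$. Both $Y$ and $Y'$ are then rainbow. By (1), the clause fires with probability at least $\delta/K-\eta=\eta$.

It follows that $W\ge\eta\,|\mathcal S|/(Km)^{2K}$, which gives the stated bound. ∎

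We next encode chains by sets of nodes. Put
$$h=\lceil t^{1/3}\rceil,\qquad \ell=\lceil 2t/h\rceil,\qquad K=3h.$$
View markings as vectors in $\mathbb F_2^V$. A random linear map to $\mathbb F_2^{h\ell}$ identifies two given distinct markings with probability $2^{-h\ell}\le\tau^{-2}$. Since $|X|\le\tau$, some linear map is injective on $X$. Split it into linear maps $\lambda_1,\dots,\lambda_h$ with values in $\mathbb F_2^\ell$.

Let $N=\{1,2,3\}\times\{1,\dots,h\}\times\mathbb F_2^\ell$. A chain $(M_1,M_2,M_3)$ determines the $K$ nodes
$$x_{s,j}=(s,j,\lambda_j(M_s)),\qquad 1\le s\le3,\quad 1\le j\le h.$$
Let $\mathcal S$ be the family of these $K$-sets. By injectivity, $|\mathcal S|=\tau$.

**Lemma 2.** *There is an instance with pattern $H$ and size $(k|N|)^{O(1)}$ that has a static rule $r_{xy}$ for each pair of nodes and satisfies the following. For a graph $G$ on $N$, let $D_G$ contain all static rules except the $r_{xy}$ with $xy\notin G$. Then $p_f$ is reachable from $c_{D_G}$ iff some $S\in\mathcal S$ is a clique of $G$.*

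**Proof.** Only one modifying rule is available for each edge of $H$, so we call these rules as subroutines. For $v\in V$, for $e=(u,v)\in E$, and for each pair $xy$, take the rules
$$v:\ \langle \mathit{test}_v,\#\rangle\hookrightarrow\langle \mathit{ret},\epsilon\rangle,\qquad \mathit{mov}_e\xrightarrow{(u,v)}\mathit{ret},\qquad r_{xy}:\ \langle \mathit{test}_{xy},\#\rangle\hookrightarrow\langle \mathit{ret},\epsilon\rangle .$$
For each control point $q$ of the main program, add a stack symbol $\hat q$ and the rule $\langle \mathit{ret},\hat q\rangle\hookrightarrow\langle q,\epsilon\rangle$.

To *test* $v$ or $xy$, the main program pushes a return symbol, pushes $\#$, and enters the corresponding control point. It resumes if the rule is enabled and blocks otherwise. To make a move along $e$, it pushes a return symbol and enters $\mathit{mov}_e$. The main program uses only static ordinary rules, so the pattern is $H$.

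Tests detect only the presence of a rule. As in inductive counting [17], we certify absence by knowing a cardinality. The control point holds a counter $c$, initially $|M_0|$. Writing $M$ for the current marking, we use two routines.

* **Move** chooses an edge $(u,v)$ and one of two options. The first is to make the move. The second, allowed when $u\ne v$, is to test $v$, make the move, and decrement $c$.
* **Read**$(j)$ scans $V$ in a fixed order and guesses a subset $Z$, testing each vertex that it puts in $Z$. It stores only $|Z|$ and $\lambda_j(Z)$, which it updates by linearity. It returns $\lambda_j(Z)$ if $|Z|=c$ and blocks otherwise.

Move preserves $c\ge|M|$, because no move enlarges $M$ and the second option shrinks it. Every sequence of moves can also be performed with $c=|M|$ throughout, by taking the second option whenever possible.

If Read returns, then $Z\subseteq M$ and $|Z|=c\ge|M|$, so $Z=M$. If $c=|M|$, then Read can return.

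The main program runs three stages $s=1,2,3$ and then enters $p_f$. It uses stack symbols $(x,j)$, with $x\in N$ and $1\le j\le h$, called *requests*. Stage $s$ does the following.

1. Run Move any number of times, and call the resulting marking $M_s$. In the rest of the stage, obtain $x_{s,j}$ by Read$(j)$ whenever it is needed.
2. Test the pair $\{x_{s,i},x_{s,j}\}$ for all $i<j$.
3. Pop $(s-1)h^2$ requests. For each popped request $(x,j)$, test the pair $\{x,x_{s,j}\}$.
4. Push, $3-s$ times, the list of the $h^2$ requests $(x_{s,i},j)$.

Stage 2 serves one of the two lists of stage 1. Stage 3 serves the list of stage 2 and the other list of stage 1. So the pairs tested in a complete run are exactly the pairs of nodes of the chain $(M_1,M_2,M_3)$. Every chain can be followed with $c=|M|$, which proves the equivalence.

A control point stores a bounded number of items, each with $(k|N|)^{O(1)}$ possible values. This gives the bound on the size. ∎

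We can now prove Theorem 2.

**Proof.** Take any saturation procedure for the instance of Lemma 2. The input facts other than the $[r_{xy}]$ hold for every $D_G$. Erase them from all premises. On the sets $D_G$, this changes no answer and does not increase the cost.

The resulting clauses derive *goal* from the clique on each $S\in\mathcal S$. They derive it from no $G_\chi$, since $G_\chi$ has no $K$-clique. So Lemma 1 applies, with $|\mathcal S|=\tau$, $K=O(t^{1/3})$ and $\log|N|=O(t^{2/3})$. It gives cost at least $\tau\,2^{-O(t^{2/3})}$ on some $D_{G_\chi}$, for which $p_f$ is unreachable. The size of the instance is $(k|N|)^{O(1)}=k^{O(1)}2^{O(t^{2/3})}$. ∎

## VI. Faster computation of $post^*$ images

Let $\omega$ be the exponent of matrix multiplication in characteristic zero. Fix a constant $\rho$ such that
$$2+2^{(\omega-1)/2}<\rho<4.$$
Since $\omega\ge2$, we have $\rho>\sqrt{10}>3$. The bound $\omega<2.372$ of [18] allows $\rho=3.61$. The bound $\omega\le9/4$ of the recent preprint [19] allows $\rho=3.55$. Define
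$$\tau^*=\prod_{H_i\text{ reversible}}\tau_i\ \cdot\prod_{H_i\text{ irreversible}}(\tau_i-4+\rho).$$

Call a chain $(A,B,C)$ *flat* if $B\preceq A$ or $C\preceq B$. Our algorithm maintains a set $F$ of summaries, initially empty. In each round $d=0,1,\dots,4k^2$, it performs two operations.

1. Close $F$ under $\sigma_1$, $\sigma_2$, and the instances of $\sigma_3$ whose chain is flat.
2. Apply all the instances of $\sigma_3$ to $F$, once and simultaneously.

It then builds the automaton of Theorem 1.

Intuitively, the first operation is cheap because flat chains are rare. In any other chain, both halves of the run make irreversible progress, so these inferences can be nested only to polynomial depth. They can therefore be done in a few batches, and a batch can be computed without listing its chains.

**Theorem 3.** *For every instance and every $D$, a $\mathcal P$-automaton for $post^*(c_D)$ can be computed deterministically in time $\tau^*n^{O(1)}$. Reachability of $p_f$ can be decided within the same bound.*

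We first show on an example where the gain comes from.

**Example 3.** For a single `mov`, joining summaries amounts to multiplying two upper triangular $2\times2$ matrices. The tensor of this product has one term per chain:
$$U=\underbrace{x_{11}y_{11}z_{11}}_{T_1}+\underbrace{x_{11}y_{12}z_{12}}_{T_2}+\underbrace{x_{12}y_{22}z_{12}}_{T_3}+\underbrace{x_{22}y_{22}z_{22}}_{T_4}.$$
Write $\langle a,b,c\rangle$ for the tensor that multiplies an $a\times b$ matrix by a $b\times c$ matrix. Then
$$T_1+T_2\cong\langle1,1,2\rangle,\qquad T_2+T_3\cong\langle1,2,1\rangle,\qquad T_3+T_4\cong\langle2,1,1\rangle.\tag{2}$$

For three independent instructions, the tensor $U^{\otimes3}$ has 64 terms. It contains $(T_1+T_2)\otimes(T_3+T_4)\otimes(T_2+T_3)$ and its two cyclic shifts. These three sums share no term, and each is a copy of $\langle2,2,2\rangle$. Strassen's algorithm [20] computes each with 7 multiplications, so 61 multiplications suffice. This already lowers the base from 4 to $61^{1/3}<3.94$.

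### A. Proof of Theorem 3

Let $\mathrm{wt}(v)$ be the number of vertices of $H$ reachable from $v$, including $v$. For a marking $M$, put $\mathrm{wt}(M)=\sum_{v\in M}\mathrm{wt}(v)$. This is at most $4k^2$.

**Lemma 3.** *If $A\preceq B$, then $\mathrm{wt}(A)\ge\mathrm{wt}(B)$, with equality iff $B\preceq A$.*

**Proof.** It suffices to show that no move increases the weight, and that a move which preserves it can be undone. Consider a move along $(u,v)$ with $u\ne v$. If $v$ was already marked, the weight drops. Otherwise it changes by $\mathrm{wt}(v)-\mathrm{wt}(u)\le0$, and equality implies that there is a simple path from $v$ to $u$.

After the move, let $v=z_1,\dots,z_j$ be the marked vertices of this path, in order, and put $z_{j+1}=u$. For $i=j,\dots,1$, slide the mark from $z_i$ to $z_{i+1}$ along the path. It enters only unmarked vertices. This restores the original marking. ∎

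**Lemma 4.** *After the last round, $F$ is the set of true summaries.*

**Proof.** Only true summaries are added. Define the *span* of $[p,\gamma,q]_{A,C}$ as $\mathrm{wt}(A)-\mathrm{wt}(C)$. We show that, after the first operation of round $d$, $F$ contains every true summary of span at most $d$. We use induction on $d$, and for fixed $d$, induction on a derivation.

By Lemma 3, the premises of the last inference have span at most $d$. If this inference is one of those used in the first operation, the inner induction hypothesis suffices.

Otherwise it is an instance of $\sigma_3$ whose chain is not flat. By Lemma 3, the spans of its two premises are positive, and their sum is at most $d$. So both are at most $d-1$. Both premises were then in $F$ before the second operation of round $d-1$, which added the conclusion. ∎

The next lemma uses Strassen's duality theorem [14], which we recall for 3-tensors over $\mathbb Q$. The *asymptotic rank* of $T$ is $\widetilde R(T)=\lim_j R(T^{\otimes j})^{1/j}$, where $R$ is tensor rank. In particular, $\widetilde R(\langle2,2,2\rangle)=2^\omega$.

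A *spectral point* is a map $\phi$ from tensors to nonnegative reals that is additive under direct sums, multiplicative under tensor products, monotone under restriction, and equal to 1 on tensors of rank one. The theorem states that
$$\widetilde R(T)=\max_\phi\phi(T).$$
Since $T+T'$ is a restriction of $T\oplus T'$, every spectral point satisfies $\phi(T+T')\le\phi(T)+\phi(T')$.

**Lemma 5.** *We have $\widetilde R(U)\le2+2^{(\omega-1)/2}$. Hence the bilinear map $U^{\otimes j}$ can be evaluated on $0/1$ inputs in time $\rho^j(j+2)^{O(1)}$.*

**Proof.** Put $\mu=2^{(\omega-1)/2}$ and fix a spectral point $\phi$. Let $\xi_1,\xi_2,\xi_3$ be its values on the three tensors in (2). These tensors have rank 2, and their product is $\langle2,2,2\rangle$. So
$$\xi_1,\xi_2,\xi_3\le2,\qquad \xi_1\xi_2\xi_3\le2^\omega=2\mu^2.$$
The decompositions $U=T_1+(T_2+T_3)+T_4$ and $U=(T_1+T_2)+(T_3+T_4)$ give
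$$\phi(U)\le\min\{2+\xi_2,\ \xi_1+\xi_3\}.$$
If $\xi_2\le\mu$, the first bound is at most $2+\mu$. Otherwise $\xi_1\xi_3\le2\mu$, and $(2-\xi_1)(2-\xi_3)\ge0$ gives
$$\xi_1+\xi_3\le2+\xi_1\xi_3/2\le2+\mu.$$
By duality, $\widetilde R(U)\le2+\mu<\rho$.

So $R(U^{\otimes b})\le\rho^b$ for some fixed $b$. Pad $j$ to a multiple of $b$, and apply this fixed bilinear algorithm recursively (see [12]). The vectors have length $3^j$ and $\rho>3$, so this takes $O(\rho^j)$ arithmetic operations on rationals of $O(j+1)$ bits. ∎

**Lemma 6.** *Let $f,g$ be $0/1$ functions on the pairs $A\preceq B$ of $X$. All the values*
$$(f*g)(A,C)=\sum_{B:\,A\preceq B\preceq C}f(A,B)\,g(B,C)$$
*can be computed in total time $\tau^*n^{O(1)}$.*

**Proof.** List the chains of each component. This is within the time bound, since $\tau_i\le2\tau^*$.

In each irreversible component, choose reachable markings $a\preceq b$ with $b\not\preceq a$. Group the chains $aaa$, $aab$, $abb$ and $bbb$ into one *block*. All other chains, including those of reversible components, are left as singletons. The product of these partitions divides the chains of $H$ into *cells*.

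Consider a cell that uses the block in $j$ components. In every other component its chain is fixed. Its contribution to $f*g$ is therefore the value of $U^{\otimes j}$ on $3^j$ entries of $f$ and $3^j$ entries of $g$. Compute it by Lemma 5 and add it to the output.

The sum of $\rho^j$ over all cells factors over the components. A reversible component contributes $\tau_i$, and an irreversible one contributes $(\tau_i-4)+\rho$. This sum is therefore $\tau^*$. ∎

We can now prove Theorem 3.

**Proof.** Correctness follows from Lemma 4 and Theorem 1. It remains to bound the time.

A chain $(A,B,C)$ satisfies $B\preceq A$ iff it does so in each component. In an irreversible component, the chain $abb$ of Lemma 6 fails this condition. Since $\tau_i-1\le\tau_i-4+\rho$, at most $\tau^*$ chains satisfy $B\preceq A$. Likewise, using $aab$, at most $\tau^*$ chains satisfy $C\preceq B$. So there are at most $2\tau^*$ flat chains. Considering the chains $(A,A,C)$ also gives $\pi\le\tau^*$.

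We compute $X$ and $\preceq$ by a graph search from each marking, in time $\pi n^{O(1)}$. For each $B$, we store the markings below it, those above it, and the sublists of those with the same weight as $B$. By Lemma 3, this lets us list the flat chains in time $\tau^*n^{O(1)}$. All tables are kept in balanced search trees.

The first operation is then a worklist closure under $\tau^*n^{O(1)}$ Horn clauses.

For the second operation, fix a rule $r=\langle p,\gamma\rangle\hookrightarrow\langle p',\gamma_1\gamma_2\rangle$ and control points $p'',q$. Let $f(A,B)=1$ iff $r\in A\cup D$ and $[p',\gamma_1,p'']_{A,B}\in F$. Let $g(B,C)=1$ iff $[p'',\gamma_2,q]_{B,C}\in F$. The summaries to be added are the $[p,\gamma,q]_{A,C}$ with $(f*g)(A,C)>0$. Thus $n^3$ applications of Lemma 6 suffice.

There are $4k^2+1$ rounds, and the final automaton is built in time $\pi n^{O(1)}$. ∎

## VII. Our algorithm vs. saturation

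The comparison below is asymptotic. We have not implemented the algorithm, and the constant hidden in Lemma 5 may be very large.

### A. One instruction per address

**Corollary 1.** *Consider instances with an exclusive pattern and $k$ modifying rules.*

1. *Saturation can be done with $4^kn^{O(1)}$ clauses. On some instances of size $2^{O(k^{2/3})}$, every saturation procedure has worst-case cost at least $4^k\,2^{-O(k^{2/3})}$.*
2. *An automaton for $post^*(c_D)$ can be computed in time $3.61^kn^{O(1)}$.*

**Proof.** The first part follows from Proposition 1, Theorem 1 and Example 2. For the second, take $\rho=3.61$. By Proposition 1, a component with $e$ edges contributes at most $\rho^e$ to $\tau^*$. Apply Theorem 3. ∎

### B. Copies of a fixed pattern

Let $mH$ consist of $m$ disjoint copies of a fixed pattern $H$ with $\tau(H)>1$. By Theorem 2, saturation has worst-case cost at least $\tau(H)^{m-o(m)}$ on instances of size $2^{o(m)}$. If $H$ is irreversible, then $\tau^*(H)<\tau(H)$, so our algorithm is exponentially faster on these instances than every saturation procedure.

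For reversible $H$ there is an obstacle. Consider pushdown systems of size $n$ with $b\le n$ global Boolean variables, initially false, in which each rule may test or assign one variable. Saturation decides reachability in time $8^bn^{O(1)}$. To our knowledge, no smaller base is known; see [5] for this form of the cubic bottleneck.

**Proposition 2.** *Let $H$ be reversible with $\tau(H)>1$, and let $0<\varepsilon<1$. Suppose that reachability for the patterns $mH$ can be decided in time $\tau(H)^{(1-\varepsilon)m}n^{O(1)}$. Then reachability for pushdown systems with $b$ Boolean variables can be decided in time $8^{(1-\varepsilon/2)b}n^{O(1)}$.*

**Proof.** The markings in $X$ are mutually reachable. So $\tau(H)=|X|^3$, and all of them have the same cardinality.

Choose a constant $g$ such that $z=\lfloor g\log|X|\rfloor\ge2/\varepsilon$. A group of $g$ copies of $H$ can store $z$ variables, with its initial marking representing the initial values. We use the subroutines of Lemma 2. To read a group, guess its marking and test each of its vertices. As the cardinalities are equal, only the correct guess passes. To assign a variable, read the group and perform a fixed sequence of moves to the required marking.

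This gives an instance of size $n^{O(1)}$ with pattern $mH$, where $m=g\lceil b/z\rceil$. Since $\tau(H)^g\le8^{z+1}$,
$$\tau(H)^{(1-\varepsilon)m}\le8^{(1-\varepsilon)(z+1)(b/z+1)}=O\big(8^{(1-\varepsilon/2)b}\big).\qquad∎$$

Theorem 2 applies only to the procedures of Definition 3. The best base attainable by arbitrary algorithms on exclusive patterns remains open.
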